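\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\title{Limits of dynamic output feedback for a sterile insect technique model with uncertain male counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much measurement uncertainty a feedback law for the sterile insect technique (SIT) can withstand, for a six-compartment model under a natural ordering of its rates. Let $\Lambda\geq1$ quantify the uncertainty on trap efficiency, marking and sterile male mortality, and let $\theta_c$ be the sterile-to-wild ratio needed for elimination. Consider all time-invariant finite-dimensional controllers, continuous or understood in the Filippov sense, that use male counts, keep the closed loop ultimately bounded, and stop releasing when there are no wild insects. We prove that the infimum of the residual population that they can guarantee from every initial state is exactly the fraction $\big(1-\frac{1}{\theta_c(\Lambda-1)}\big)_+$ of the natural level. A controller with at most one state achieves global exponential stabilization if $\Lambda<1+1/\theta_c$. If $\Lambda>1+1/\theta_c$, robust stabilization is impossible in any dimension, even locally. For standard mosquito parameters this threshold is an uncertainty of $0.98\%$. Time-periodic feedback overcomes it, but only if the period is long. For unmarked males of known mortality, and if fertilized females are the longest-lived reproductive stage, the shortest possible period is $\gamma^{-1}\log\Lambda+O(1)$ with an explicit $\gamma$.
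\end{abstract}

\noindent\textbf{Keywords:} sterile insect technique; dynamic output feedback; observer-based control; robustness; fixed point index; periodic feedback

\section{Introduction}

In the sterile insect technique, sterilized males are released so that most wild females mate with them and leave no offspring. A large constant release eliminates the population, but it never ends. A feedback law lets the releases vanish together with the pest. Impulsive laws of this kind were built in \cite{BCDV}, and backstepping and linear laws in \cite{AAC,A25}. Laws obtained by reinforcement learning and by model-free control are proposed in \cite{ACHL,JAF}.

Only part of the state can be measured in the field. Agbo Bidi \cite{A24} assumes that the released males are marked, so that wild and sterile males are both counted exactly. For infinite carrying capacity, that paper estimates the other compartments with an observer and proves that a backstepping law fed with the estimates is globally exponentially stabilizing. Bliman \cite{B24} uses the total number of males, from which an interval observer subtracts an estimate of the sterile ones. A static law proportional to this total is studied in \cite{AAC}; its gain has to lie in a narrow interval just below the death rate of the sterile males.

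Robustness is the main reason for using feedback, and here it meets a specific difficulty. Elimination requires more than $\theta_c$ sterile males per wild male, and $\theta_c\approx102$ for the parameters of \cite{A24}. A successful campaign therefore reduces the wild males to less than one percent of the catch. A few lost marks, or a small error on the efficiency of the traps, produce a signal of the same size. Can a better observer or an adaptive scheme separate the two? To our knowledge, no limitation valid for a general class of dynamic controllers was known.

We answer this question for the model of \cite{A24} with finite carrying capacity, under the assumptions \eqref{hyp}. The uncertainty is measured by the ratio $\Lambda$ defined in \eqref{Lambda}. The controllers have any finite dimension and may be nonlinear or discontinuous. They must keep the closed loop ultimately bounded and stop releasing in the absence of wild insects. Their performance is the worst case over the uncertainty and over the initial state, including that of the controller. We prove the following.
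\begin{itemize}
\item For time-invariant controllers, the infimum of the guaranteed residual density of the aquatic stage is exactly
\[
E^*\Big(1-\frac{1}{\theta_c(\Lambda-1)}\Big)_+,
\]
where $E^*$ is the natural level (Theorems \ref{thm-upper} and \ref{thm-lower}). Constant parameter errors suffice for the lower bound. With $10\%$ uncertainty and the parameters of \cite{A24}, it equals $90\%$ of $E^*$.
\item For $T$-periodic controllers, possibly sampled and impulsive, and a known sterile death rate $\delta_s$, the lower bound holds with the numerator $1$ replaced by $e^{\delta_sT}$ (Theorem \ref{thm-short}). A weekly schedule therefore helps very little.
\item If moreover the males are unmarked and \eqref{hyp2} holds, the shortest period that allows stabilization is $\gamma^{-1}\log\Lambda+O(1)$, with $\gamma$ given by \eqref{gamma}. It is achieved, up to the $O(1)$ term, by one pulse per period proportional to the count (Theorem \ref{thm-period}).
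\end{itemize}

The lower bounds rest on the fact that an asymptotically stable equilibrium has index one \cite{KZ}. This fact underlies Brockett's obstruction \cite{Br} and its extension to Filippov solutions \cite{CR,Ry}. We combine it with the vanishing of the index of an unstable extinction state in a cone, a standard tool \cite{Am}. The new step is to deform the sensor into one that is blind to wild insects, in such a way that every relevant steady or periodic regime met on the way is a true regime for other values of the parameters. Periodic feedback is known to remove Brockett's obstruction \cite{Co} and to enlarge gain margins \cite{KPT}. For the driftless systems of \cite{Co} every period works, whereas here there is a minimal one.

Section \ref{sec-model} presents the model and the controllers. Section \ref{sec-stat} constructs the time-invariant laws, Section \ref{sec-obs} proves that they cannot be improved, and Section \ref{sec-per} treats periodic feedback.

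\section{Mosquito population dynamics}\label{sec-model}

The compartments are the aquatic stage $E$, the wild males $M$, the young females $Y$, the fertilized females $F$, the females mated with sterile males $U$, and the sterile males $M_s$. With the notation of \cite{A24}, set $a:=\nu_E+\delta_E$, $b:=\eta_2+\delta_Y$ and $\Delta\eta:=\eta_1-\eta_2$. The model, which goes back to \cite{EY}, is
\begin{align}
\dot E&=\beta_EF(1-E/K)-aE,\label{E}\\
\dot M&=(1-\nu)\nu_EE-\delta_MM,\label{M}\\
\dot Y&=\nu\nu_EE-(b+\Delta\eta\,\kappa)Y,\label{Y}\\
\dot F&=\eta_1\kappa Y-\delta_FF,\label{F}\\
\dot U&=\eta_2(1-\kappa)Y-\delta_UU,\label{U}\\
\dot M_s&=u-\delta_sM_s.\label{Ms}
\end{align}
Here $u\geq0$ is the release rate and $\kappa:=M/(M+M_s)$. When $M+M_s=0$, $\kappa$ may take any value in $[0,1]$. The $\delta$'s are death rates, $\beta_E$ is the oviposition rate, $\nu_E$ the hatching rate, $\eta_1,\eta_2$ the mating rates, $\nu\in(0,1)$ the proportion of females, and $K<\infty$ the carrying capacity. All are positive.

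We write $x:=(E,M,Y,F,U)\in\RR_+^5$, $s_+:=\max\{s,0\}$, and $|\cdot|$ for the maximum norm. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $K$ or on the solution. Whatever the control, $\limsup E\leq K$, and hence $\limsup|x|\leq CK$.

The offspring number at the constant ratio $M_s=\theta M$ is
\[
\mathcal R(\theta):=\frac{\beta_E\eta_1\nu\nu_E}{a\delta_F(\Delta\eta+(1+\theta)b)},\qquad \mathcal R_0:=\mathcal R(0).
\]
Throughout the paper we assume that
\begin{equation}\label{hyp}
\mathcal R_0>1,\qquad \Delta\eta\geq0,\qquad \delta_F\leq\delta_M\leq\min\{b,\delta_s\}.
\end{equation}
Compared with \cite{A24}, we add that males live no longer than fertilized females, and at least as long as the young female stage lasts. The numerical values of \cite{A24} satisfy \eqref{hyp}. The natural level and the critical ratio are
\[
E^*:=K\Big(1-\frac1{\mathcal R_0}\Big),\qquad \theta_c:=(\mathcal R_0-1)\frac{\eta_1+\delta_Y}{b}.
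\]
Since $1/\mathcal R$ is affine and $\mathcal R(\theta_c)=1$,
\begin{equation}\label{affine}
K\big(1-1/\mathcal R(\theta)\big)=E^*(1-\theta/\theta_c).
\end{equation}

\subsection{Measurements and controllers}

The traps give the number of males caught and the number of those that carry a mark:
\begin{equation}\label{y}
y_1=\omega(M+M_s),\qquad y_2=\omega mM_s.
\end{equation}
Here $\omega$ is the efficiency of the traps and $m$ is the proportion of sterile males with a readable mark. The case $\omega=m=1$ is equivalent to the output of \cite{A24}, and $m=0$ means no marking. We only know that
\[
p:=(\omega,m,\delta_s)\in\mathcal P:=[\ul\omega,\ol\omega]\times[\ul m,\ol m]\times[\ul\delta_s,\ol\delta_s],
\]
where $\ul\omega>0$, $0\leq\ul m\leq\ol m\leq1$ and $\ul\delta_s\geq\delta_M$. An \emph{uncertainty} is a Borel function $p:\RR_+\to\mathcal P$. With the convention $\ol m/\ul m=+\infty$ if $\ul m=0$, we set
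\begin{equation}\label{Lambda}
\Lambda:=\min\Big\{\frac{\ol m}{\ul m},\ \frac{\ol\omega\,\ol\delta_s}{\ul\omega\,\ul\delta_s}\Big\}.
\end{equation}

A \emph{$T$-periodic controller} has a state $z\in\RR^n$, for some $n\geq0$, and obeys
\begin{equation}\label{ctrl}
(\dot z,u)\in\mathcal G(t,z,y).
\end{equation}
The map $\mathcal G$ is upper semicontinuous and $T$-periodic in $t$, and its values are nonempty compact convex subsets of $\RR^n\times\RR_+$. At finitely many fixed instants of each period, the controller may also update its state and release a pulse:
\begin{equation}\label{jump}
\big(z(t^+),\,M_s(t^+)-M_s(t)\big)=J_t(z(t),y(t))\in\RR^n\times\RR_+,
\end{equation}
where $J_t=J_{t+T}$ is continuous. Solutions are left-continuous and start at time $0$.

The controller is \emph{stationary} if $\mathcal G$ does not depend on $t$ and there are no jumps. This class contains all continuous time-invariant dynamic output feedbacks. It also contains the Filippov regularizations of the locally bounded measurable ones, such as the observer-based law of \cite{A24}.

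The closed-loop state is $\xi:=(x,M_s,z)\in\mathcal E:=\RR_+^6\times\RR^n$, and $B_R:=\{\xi\in\mathcal E:|\xi|<R\}$. A controller is \emph{admissible} if there is $R_0$ such that, for every uncertainty,
\begin{itemize}
\item[(A1)] every maximal solution is global and satisfies $\limsup|\xi(t)|<R_0$;
\item[(A2)] every solution with $x\equiv0$ satisfies $M_s(t)\to0$.
\end{itemize}
Condition (A2) excludes perpetual releases. The state $z$ need not converge, so adaptive schemes whose estimates ultimately lie in a fixed bounded set are allowed. The \emph{residual} of a controller is the supremum of $\limsup E(t)$ over all uncertainties and all solutions.

A controller is \emph{exponentially stabilizing} if $|\xi(t)|\leq Ce^{-ct}|\xi(0)|$ for all uncertainties and all solutions. It is then admissible, with residual zero. It is \emph{locally stabilizing} if the origin is stable for each constant $p$, and if one ball of initial states is attracted to the origin for every uncertainty.

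\subsection{Two basic relations}

For $\lambda>-\min\{a,\delta_F\}$, define
\[
V_\lambda:=\frac{\nu\nu_E}{\lambda+a}E+Y+\frac{\beta_E\nu\nu_E}{(\lambda+a)(\lambda+\delta_F)}F,\qquad
\phi_\lambda:=\frac{\eta_1\beta_E\nu\nu_E}{(\lambda+a)(\lambda+\delta_F)}-\Delta\eta.
\]
From \eqref{E}, \eqref{Y} and \eqref{F},
\begin{equation}\label{Vdot}
\dot V_\lambda=\lambda V_\lambda+(\phi_\lambda\kappa-\lambda-b)Y-\frac{\beta_E\nu\nu_E}{(\lambda+a)K}EF.
\end{equation}
One has $\phi_0=(1+\theta_c)b$. We denote by $r$ the unique positive solution of $\phi_r=r+b$, that is, of
\begin{equation}\label{r}
(r+a)(r+\delta_F)(r+\eta_1+\delta_Y)=\eta_1\beta_E\nu\nu_E.
\end{equation}
It is the growth rate of a small uncontrolled population.

\begin{lemma}\label{lem-mean}
Let $M_s\geq0$ be any $T$-periodic Borel function. Let $x\not\equiv0$ be a $T$-periodic solution of \eqref{E}--\eqref{U}, where a constant $\iota\geq0$ may be added to the right-hand side of \eqref{E}. Then $E,M,Y,F>0$. If $\theta>0$ and $\max E\leq E^*(1-\theta/\theta_c)$, then $M_s(t_0)\geq\theta M(t_0)$ for some $t_0$.
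\end{lemma}

\begin{proof}
If $E\equiv0$, periodicity gives $x\equiv0$. So $E$ is positive at some time, hence at all times, and so are $M$, $Y$ and $F$. Denote the mean over a period by $\langle\cdot\rangle$, and define $\tilde\theta\geq0$ by $\langle Y\rangle=(1+\tilde\theta)\langle\kappa Y\rangle$. Averaging \eqref{Y} and \eqref{F} gives $\beta_E\langle F\rangle=a\mathcal R(\tilde\theta)\langle E\rangle$. Averaging \eqref{E} then gives $1\geq\mathcal R(\tilde\theta)(1-\max E/K)$. By \eqref{affine}, $\tilde\theta\geq\theta$. Since $1/(1+\tilde\theta)$ is a weighted mean of $\kappa$, we have $\kappa(t_0)\leq1/(1+\theta)$ for some $t_0$.
\end{proof}

\section{Global stabilization by a stationary feedback law}\label{sec-stat}

We define
\[
E_\Lambda:=E^*\Big(1-\frac1{\theta_c(\Lambda-1)}\Big)_+\quad\text{if }\Lambda>1,\qquad E_\Lambda:=0\quad\text{if }\Lambda=1.
\]
Fix $\varrho>\Lambda-1$ and a gain $\Gamma\geq1$. If $\ol m/\ul m<1+\varrho$, we rely on the marks and take
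\begin{equation}\label{law1}
u=\frac\Gamma{\ul\omega}\Big(y_1-\frac{y_2}{\ul m}\Big)_+ .
\end{equation}
Otherwise, by \eqref{Lambda}, there is $\varepsilon\in(0,\delta_F)$ such that $\sigma:=(\ol\delta_s-\varepsilon)/(\ul\delta_s-\varepsilon)$ satisfies $\sigma\ol\omega/\ul\omega\leq1+\varrho$. We then use an estimator $z$ of the sterile males:
\begin{equation}\label{law2}
\dot z=u-\ul\delta_sz,\qquad u=(\ul\delta_s-\varepsilon)z_++\frac\Gamma{\ul\omega}(y_1-\ol\omega z)_+ .
\end{equation}

\begin{theorem}\label{thm-upper}
Assume \eqref{hyp}. The controller \eqref{law1} or \eqref{law2} is admissible. For every $\epsilon>0$, one can choose $\varrho$ and $\Gamma$, independently of $K$, so that its residual is at most $E_\Lambda+\epsilon K$. If $\Lambda<1+1/\theta_c$, one can choose them so that it is exponentially stabilizing.
\end{theorem}

\begin{lemma}\label{lem-enough}
Let $\varrho,\Gamma>0$ and $B_0\geq0$. Consider a solution without pulses along which
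\begin{equation}\label{enough}
u\geq\Gamma(M-\varrho M_s)-B_0e^{-\delta_Ft}.
\end{equation}
The following hold, with constants independent of $\Gamma$ and $B_0$.
\begin{itemize}
\item[(i)] $\limsup E\leq E^*\big(1-\frac1{\theta_c\varrho}\big)_++CK/\sqrt\Gamma$.
\item[(ii)] If $\varrho<1/\theta_c$, there is $\Gamma_0$ such that $\Gamma\geq\Gamma_0$ implies $|x(t)|\leq Ce^{-ct}(|x(0)|+B_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D:=(M-\varrho M_s)_+$, $Z:=(Y-\frac\nu{1-\nu}M)_+$ and $\kappa_\varrho:=\varrho/(1+\varrho)$. Since $\delta_M\leq b$, we have $\dot Z\leq-bZ$. Moreover $(\kappa-\kappa_\varrho)M=\kappa(M-\varrho M_s)/(1+\varrho)\leq D$, so that
\begin{equation}\label{kY}
(\kappa-\kappa_\varrho)Y\leq\tfrac\nu{1-\nu}D+Z.
\end{equation}
Where $D>0$ one has $\varrho M_s<M$. Hence, almost everywhere,
\begin{equation}\label{Ddot}
\dot D\leq C(E+M)-\varrho\Gamma D+\varrho B_0e^{-\delta_Ft}.
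\end{equation}

(i) Denote upper limits by a superscript $\infty$. By \eqref{Ddot}, $D^\infty\leq CK/\Gamma$. With $G:=\eta_1Y+\Delta\eta F$, and using \eqref{kY},
\begin{align*}
\dot G&=\eta_1\nu\nu_EE+\Delta\eta(b-\delta_F)F-bG,\\
\dot F&\leq\kappa_\varrho G-(\delta_F+\kappa_\varrho\Delta\eta)F+C(D+Z).
\end{align*}
As $b\geq\delta_F$, it follows that
\[
bG^\infty\leq\eta_1\nu\nu_EE^\infty+\Delta\eta(b-\delta_F)F^\infty,\qquad
(\delta_F+\kappa_\varrho\Delta\eta)F^\infty\leq\kappa_\varrho G^\infty+CK/\Gamma.
\]
Eliminating $G^\infty$ gives $\beta_EF^\infty\leq a\mathcal R(1/\varrho)E^\infty+CK/\Gamma$. By \eqref{E}, $E$ relaxes at a rate at least $a$ towards $\beta_EF/(a+\beta_EF/K)$, which is increasing in $F$. Hence $aE^\infty\leq\beta_EF^\infty(1-E^\infty/K)$. These two inequalities and \eqref{affine} yield
\[
E^\infty\Big(E^\infty-E^*\big(1-\tfrac1{\theta_c\varrho}\big)\Big)\leq CK^2/\Gamma,
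\]
which proves (i).

(ii) Now $\phi_0\kappa_\varrho<b$. Choose $\lambda<0$ close to $0$ with $0<\phi_\lambda\kappa_\varrho\leq\lambda+b$. By \eqref{Vdot} and \eqref{kY}, $\dot V_\lambda\leq\lambda V_\lambda+C(D+Z)$. For small $\epsilon_1>0$, the function $L:=V_\lambda+\epsilon_1(M+U)$ is equivalent to $|x|$ and satisfies $\dot L\leq-2cL+C(D+Z)$. Choose $\epsilon_2>0$ so that $\epsilon_2$ times the first term in \eqref{Ddot} is at most $cL$. For all large $\Gamma$,
\[
\frac d{dt}(L+\epsilon_2D)\leq-c(L+\epsilon_2D)+C\big(Z+B_0e^{-\delta_Ft}\big).
\]
Since $D(0)\leq|x(0)|$ and $Z(t)\leq|x(0)|e^{-bt}$, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
For \eqref{law1}, $u=\Gamma(\omega/\ul\omega)\big(M-(m/\ul m-1)M_s\big)_+$. Hence $\Gamma(M-\varrho M_s)\leq u\leq C\Gamma M$.

For \eqref{law2}, let $A:=(M_s-z)_+$ and $B:=(z-\sigma M_s)_+$. Then $\dot A\leq-\ul\delta_sA$. Where $B>0$ we have $z>0$ and $u\geq(\ul\delta_s-\varepsilon)z$. Since $\sigma\geq1$,
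\[
\dot B=(1-\sigma)u-\ul\delta_sz+\sigma\delta_sM_s\leq-\ol\delta_sz+\sigma\ol\delta_sM_s=-\ol\delta_sB.
\]
Furthermore,
\[
\ul\omega(M-\varrho M_s)-\ol\omega B\leq y_1-\ol\omega z\leq\ol\omega(M+A).
\]
The second inequality gives $\frac d{dt}|z|\leq-\varepsilon|z|+C\Gamma(M+A)$. Also $M_s\leq|z|+A$.

In both cases, therefore, \eqref{enough} holds with $B_0=C\Gamma|\xi(0)|$, and
\[
M_s(t)+|z(t)|\leq C\Gamma\Big(e^{-ct}|\xi(0)|+\int_0^te^{-c(t-s)}M(s)\,ds\Big).
\]
This estimate gives (A1) and (A2). The bound on the residual follows from Lemma \ref{lem-enough}(i), taking first $\varrho$ close to $\Lambda-1$ and then $\Gamma$ large. If $\Lambda<1+1/\theta_c$, we take $\varrho<1/\theta_c$ and combine the estimate with Lemma \ref{lem-enough}(ii).
\end{proof}

\section{An obstruction to dynamic output feedback}\label{sec-obs}

Our main result says that no admissible stationary controller does better than those of Section \ref{sec-stat}, whatever its dimension.

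\begin{theorem}\label{thm-lower}
Assume \eqref{hyp} and $\Lambda>1+1/\theta_c$.
\begin{itemize}
\item[(i)] For every admissible stationary controller there is a constant $p\in\mathcal P$ for which the closed loop has an equilibrium with $E\geq E_\Lambda$. Consequently, the infimum of the residual over these controllers is exactly $E_\Lambda$.
\item[(ii)] No stationary controller is locally stabilizing.
\end{itemize}
Both statements remain true if only constant uncertainties are considered in the definitions.
\end{theorem}

\subsection{A continuation result for a class of outputs}

Fix a $T$-periodic controller. Fix also a constant value of the uncertain parameters, called nominal. Let $\delta_s^0$ be the nominal death rate and $y=Hx+hM_s$ the nominal output. In this subsection the matrix $H$ and the vector $h$ are arbitrary.

Fix $\alpha\in[0,1]$. For $\tau\in[0,1]$, let $\Sigma_\tau$ be the system with state $\xi=(x,S,z)\in\mathcal E$ formed by \eqref{E}--\eqref{U}, the controller, and
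\begin{equation}\label{Sigma}
\dot S=u-\delta_s^0S,\qquad M_s:=(S-\tau\alpha M)_+,\qquad y=(1-\tau)Hx+hS.
\end{equation}
Pulses are added to $S$. Thus $\Sigma_0$ is the nominal closed loop, while in $\Sigma_1$ the controller does not see the wild insects. In particular,
\begin{equation}\label{face}
\text{if $(x,S,z)$ solves $\Sigma_\tau$, and $x\equiv0$ or $\tau=1$, then $(0,S,z)$ solves $\Sigma_0$.}
\end{equation}

We call a radius $R$ \emph{trapping} if there is $R'\in(0,R)$ with two properties. The maximal solutions of $\Sigma_0$ starting in $\ol B_R$ are global and satisfy $\limsup|\xi|<R'$. Those starting in $\ol B_{R'}$ stay in $B_R$.

\begin{proposition}\label{prop-index}
Let $R$ be trapping. Assume that $S\to0$ along every solution of $\Sigma_0$ with $x\equiv0$ that starts in $\ol B_R$. Let $0<E_1<E^*$, and set
\[
\|\xi\|:=\sup_{t\in[0,T]}\max\big\{|\xi(t)|/R,\ E(t)/E_1\big\}.
\]
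Then some $\Sigma_\tau$ has a $T$-periodic solution $\xi$ with values in $\ol B_R$ such that either $\|\xi\|=1$, or $\tau=0$ and $\|\xi\|\geq1$. If the controller is stationary, $\xi$ can be taken constant.
\end{proposition}

We use the fixed point index $i(P,\Omega)$ of a continuous map $P:\mathcal E\to\mathcal E$ on a relatively open set $\Omega$ whose set of fixed points is compact. Besides excision and homotopy invariance \cite{Am,Nu}, we need the mod $p$ theorem of Zabreiko--Krasnosel'skii and Steinlein (see \cite{Nu}). It states that if $\ell$ is prime, and the set of fixed points of $P^\ell$ in $\Omega$ is compact and is mapped into itself by $P$, then $i(P^\ell,\Omega)\equiv i(P,\Omega)\pmod\ell$.

We also use a standard property of upper semicontinuous differential inclusions with compact convex values \cite[\S7]{Fi}. If all the solutions starting in a compact set are global, then they form a compact set for uniform convergence on bounded intervals. Continuous jumps at fixed instants do not affect this property.

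\begin{proof}[Proof of Proposition \ref{prop-index}]
\emph{Step 1: approximation.} By compactness there is $n_0$ such that every solution of $\Sigma_0$ starting in $\ol B_R$ lies in $B_{R'}$ at one of the times $T,\dots,n_0T$. These solutions are therefore uniformly bounded. We compose $\mathcal G$ with the retraction of $(z,y)$ onto a very large ball. This changes neither these solutions nor the solutions of $\Sigma_\tau$ with values in $\ol B_R$. So we may assume that $\mathcal G$ is bounded.

By Cellina's theorem \cite[Section 1.12]{AC}, for each $\epsilon>0$ there is a bounded, locally Lipschitz, $T$-periodic map with values in $\RR^n\times\RR_+$ whose graph lies within distance $\epsilon$ of the graph of $\mathcal G$. We modify $\Sigma_\tau$ in three ways: we replace $\mathcal G$ by this map, we replace $\kappa$ by $(M+\epsilon)/(M+M_s+\epsilon)$, and we add a constant $\iota\geq0$ to \eqref{E}. The modified system has unique global solutions in $\mathcal E$. Its time-$T$ map $P_{\tau,\iota,\epsilon}$ is continuous, jointly with $(\tau,\iota)$.

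Suppose that $(\tau_j,\iota_j,\epsilon_j)\to(\tau,\iota,0)$ and that the initial states are bounded. By the convergence theorem \cite[Section 1.4]{AC}, a subsequence of the solutions converges, uniformly on bounded intervals, to a solution of $\Sigma_\tau$ with the source $\iota$. Each assertion below about small $\epsilon$ or $\iota$ follows from this by contradiction.

Assume now that the periodic solution in the statement does not exist.

\emph{Step 2: the nominal index is one.} Let $P:=P_{0,0,\epsilon}$. For small $\epsilon$, every orbit of $P$ starting in $\ol B_R$ visits $B_{R'}$ at one of the steps $1,\dots,n_0$. Also, every orbit starting in $\ol B_{R'}$ stays in $B_R$ during $n_0$ steps. Hence $P^k(\ol B_R)\subset B_R$ for all $k\geq n_0$.

Let $\ell\geq n_0$ be prime. Since $B_R$ is convex, $i(P^\ell,B_R)=1$. If $P^\ell\xi_0=\xi_0\in B_R$, then $P\xi_0=P^{\ell+1}\xi_0\in B_R$. The mod $p$ theorem gives $i(P,B_R)\equiv1\pmod\ell$. As $\ell$ is arbitrarily large, $i(P,B_R)=1$.

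A periodic solution of $\Sigma_0$ starting in $\ol B_R$ stays in $B_{R'}$, so by our assumption it satisfies $\|\xi\|<1$. For small $\epsilon$, the same holds for the solutions issued from the fixed points of $P$ in $\ol B_R$. By excision, $P$ has index one on the open set of initial states whose solution satisfies $\|\xi\|<1$.

\emph{Step 3: the blind index is zero.} By our assumption there is $\iota_0>0$ such that, for $\tau\in[0,1]$, $\iota\leq\iota_0$ and $\epsilon\leq\iota_0$, no fixed point of $P_{\tau,\iota,\epsilon}$ has $\|\xi\|=1$.

Consider a $T$-periodic solution of $\Sigma_1$ with the source $\iota_0$ and with $\|\xi\|\leq1$. As in \eqref{face}, $(0,S,z)$ is a periodic solution of $\Sigma_0$ in $\ol B_R$. Hence $S\equiv0$ and $M_s\equiv0$. On the other hand, $x\not\equiv0$ because $\iota_0>0$, and $\max E\leq E_1<E^*$. Lemma \ref{lem-mean} then gives $M_s(t_0)>0$ for some $t_0$. So there is no such solution. For small $\epsilon$, it follows that $P_{1,\iota_0,\epsilon}$ has no fixed point with $\|\xi\|\leq1$.

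\emph{Step 4: homotopy.} Fix a small $\epsilon$ and consider $P_{\tau,\tau\iota_0,\epsilon}$ for $\tau\in[0,1]$. The pairs $(\tau,\xi(0))$ with $\|\xi\|<1$ form a bounded open subset of $[0,1]\times\mathcal E$, with no fixed point on its boundary. The index on its sections is therefore independent of $\tau$. It equals one at $\tau=0$ and zero at $\tau=1$, which is a contradiction.

Finally, a stationary controller is $T$-periodic for every $T>0$, and the hypotheses do not involve $T$. Let $T\to0$. A subsequence of the periodic solutions just obtained converges to a constant solution of some $\Sigma_\tau$, and the alternative passes to the limit.
\end{proof}

We say that a solution $(x,S,z)$ of $\Sigma_\tau$ is \emph{realized} by an uncertainty if $(x,M_s,z)$ solves the true closed loop for that uncertainty.

\begin{lemma}\label{lem-mask}
Let $0<E_1<E^*$. Assume that, for all $\tau$, every $T$-periodic solution of $\Sigma_\tau$ with $x\not\equiv0$ and $\max E\leq E_1$ is realized by a $T$-periodic uncertainty. Then the controller is not locally stabilizing. If it is admissible, then for some $T$-periodic uncertainty the closed loop has a $T$-periodic solution with $\max E\geq E_1$. For a stationary controller, the same holds with ``constant'' in place of ``$T$-periodic''.
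\end{lemma}

\begin{proof}
Note that $M_s\leq S\leq M_s+M$ in \eqref{Sigma}.

Suppose that the controller is locally stabilizing. Then every small $R$ satisfies the hypotheses of Proposition \ref{prop-index}. Let $\xi\not\equiv0$ be the solution that it provides. If $\tau=0$ or $x\equiv0$, then $\xi$ solves the nominal closed loop. Otherwise $\|\xi\|=1$, so $\xi$ is realized. In both cases a true closed loop has a nonzero periodic solution in $\ol B_R$. This is impossible for small $R$.

Suppose now that the controller is admissible. By compactness, the nominal solutions starting in $\ol B_{R_0}$ return to $B_{R_0}$ within a bounded number of periods, so they are uniformly bounded. Hence every large $R$ is trapping, with $R'=R_0$. Take such an $R>2R_0$. By (A2), Proposition \ref{prop-index} applies. As before, $\xi$ is nominal or realized. By (A1), $\sup|\xi|\leq2R_0<R$. Since $\|\xi\|\geq1$, we get $\max E\geq E_1$.

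In the stationary case we take $\xi$ constant, and only constant uncertainties are used.
\end{proof}

\subsection{Application to the SIT model}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
We take $(\ol\omega,\ul m,\ul\delta_s)$ as the nominal value. The output of $\Sigma_\tau$ is then
\[
y_1=\ol\omega\big((1-\tau)M+S\big),\qquad y_2=\ol\omega\,\ul mS.
\]
Define $\alpha\in[0,1]$ by $1+\alpha(\Lambda-1)=\min\{\Lambda,\ol\delta_s/\ul\delta_s\}$, and let $E_1:=E_\Lambda$.

Consider an equilibrium of $\Sigma_\tau$ with $x\neq0$ and $E\leq E_\Lambda$. By Lemma \ref{lem-mean}, $M_s>0$ and $\rho:=M/M_s\leq\Lambda-1$. Thus $S=(1+\tau\alpha\rho)M_s$. Set
\begin{equation}\label{real}
\delta_s:=\ul\delta_s(1+\tau\alpha\rho),\qquad
\omega:=\ol\omega\,\frac{1+(1-\tau+\tau\alpha)\rho}{1+\rho},\qquad
m:=\ul m\,\frac{\ol\omega}{\omega}(1+\tau\alpha\rho).
\end{equation}
Then $\delta_sM_s=\ul\delta_sS=u$, $\omega(M+M_s)=y_1$ and $\omega mM_s=y_2$. So $(x,M_s,z)$ is an equilibrium of the true closed loop for these parameters.

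It remains to check that they belong to $\mathcal P$. The choice of $\alpha$ gives $\ul\delta_s\leq\delta_s\leq\ol\delta_s$. By \eqref{Lambda},
\[
1\leq\frac{\ol\omega}\omega\leq\frac{1+\rho}{1+\alpha\rho}\leq\frac\Lambda{1+\alpha(\Lambda-1)}\leq\frac{\ol\omega}{\ul\omega},
\qquad \ul m\leq m\leq\ul m(1+\rho)\leq\ul m\Lambda\leq\ol m.
\]
Lemma \ref{lem-mask} now gives (ii) and the equilibrium in (i). The value of the infimum follows from Theorem \ref{thm-upper}.
\end{proof}

\begin{remark}\label{rem-scope}
The equilibrium in Theorem \ref{thm-lower} may be unstable. Like Brockett's obstruction, the theorem rules out convergence from every initial state. It does not rule out convergence from almost every initial state, or from a prescribed $z(0)$. A bound on $z$ is needed in (i), since $\dot z=1$ turns a stationary controller into a time-varying one. Controllers with discrete modes, such as hysteresis relays, are not covered.
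\end{remark}

\section{Periodic output feedback}\label{sec-per}

Counts and releases usually follow a calendar. We first show that a short period changes little.

\begin{theorem}\label{thm-short}
Assume \eqref{hyp}, $\ul\delta_s=\ol\delta_s=\delta_s$ and $\Lambda>1+e^{\delta_sT}/\theta_c$. Then no $T$-periodic controller is locally stabilizing, and the residual of every admissible $T$-periodic controller is at least
\[
E^*\Big(1-\frac{e^{\delta_sT}}{\theta_c(\Lambda-1)}\Big).
\]
\end{theorem}

\begin{proof}
We keep the same nominal value and take $\alpha=0$, so that $S=M_s$. Consider a $T$-periodic solution of $\Sigma_\tau$ with $x\not\equiv0$ and $\max E\leq E^*(1-\theta/\theta_c)$, where $\theta>0$. Let $t_0$ be given by Lemma \ref{lem-mean}. For $s\in[0,T]$,
\[
M_s(t_0+s)\geq e^{-\delta_ss}M_s(t_0),\qquad M(t_0+s)\leq e^{\delta_M(T-s)}M(t_0+T).
\]
By periodicity, and since $\delta_M\leq\delta_s$,
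\begin{equation}\label{ratio}
\rho(t):=M(t)/M_s(t)\leq e^{\delta_sT}/\theta\qquad\text{for all }t.
\end{equation}
Take $\theta=e^{\delta_sT}/(\Lambda-1)$. Then $\rho\leq\Lambda-1$, so \eqref{real} with $\alpha=0$ defines a $T$-periodic uncertainty that realizes the solution. We conclude by Lemma \ref{lem-mask}.
\end{proof}

\begin{remark}
If the traps are read once per period, only the value of $(\omega,m)$ at that instant matters. Constant calibration errors then suffice in Theorem \ref{thm-short}.
\end{remark}

\subsection{The shortest stabilizing period}

From now on we assume in addition that
\begin{equation}\label{hyp2}
\delta_F<\min\{a,\delta_M\},
\end{equation}
which also holds for the values of \cite{A24}. With $r$ given by \eqref{r}, let
\begin{equation}\label{gamma}
\gamma:=\delta_F\,\frac{r+\delta_s}{r+\delta_F}.
\end{equation}

\begin{theorem}\label{thm-period}
Assume \eqref{hyp}, \eqref{hyp2}, $\ul\delta_s=\ol\delta_s=\delta_s$ and $\ul m=0$, so that $\Lambda=\ol\omega/\ul\omega$. There is a constant $C_*$, independent of $K$, $T$ and $\Lambda$, with the following properties.
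\begin{itemize}
\item[(i)] If $T\leq\gamma^{-1}\log\Lambda-C_*$, then no $T$-periodic controller is locally stabilizing, and every admissible one has a positive residual.
\item[(ii)] If $T\geq\gamma^{-1}\log\Lambda+C_*$, there is $k>0$ such that the law
\begin{equation}\label{pulse}
u=0,\qquad M_s(jT^+)=M_s(jT)+k\,y_1(jT)/\ul\omega\quad(j=0,1,2,\dots)
\end{equation}
is exponentially stabilizing.
\end{itemize}
\end{theorem}

The proof uses the fact that $E$, $M$, $Y$ and $F$ are comparable, up to a transient. Along a solution, let $q(t):=|x(0)|e^{-\delta_Ft}$ and $W:=F+q$.

\begin{lemma}\label{lem-comp}
Assume \eqref{hyp} and \eqref{hyp2}. There are $C_0,C_1,C_2\geq1$ such that, whatever the releases,
\begin{gather}
E+M+Y\leq C_0W,\qquad W\leq C_0\big(\min\{E,M,Y\}+q\big),\label{comp}\\
W(t')\leq C_1e^{r(t'-t)}W(t)\ \text{ for }t'\geq t,\qquad \dot W\leq-\delta_FW+C_2W^2/M_s\ \text{ if }M_s>0.\label{Wdot}
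\end{gather}
\end{lemma}

\begin{proof}
By \eqref{F}, $W(s)\leq e^{\delta_F(t-s)}W(t)$ for $s\leq t$. The rates $a$, $\delta_M$ and $b$ exceed $\delta_F$. Variation of constants in \eqref{E}, and then in \eqref{M} and \eqref{Y}, therefore gives the first inequality in \eqref{comp}. It follows that $\dot W\leq CW$. This proves the second inequality for $t\leq2$.

Let $t\geq2$ and $f:=\min_{[t-2,t]}F$. From $\dot W\leq CW$ we get $W(t)\leq C(f+q(t))$. Next, $E(s)\leq K+E(0)e^{-as}$ for all $s$. Inserting this bound in \eqref{Y} and \eqref{F} gives $W(t)\leq C(K+q(t))$. On $[t-2,t]$ one has $\dot E\geq\beta_Ef/2-aE$ whenever $E\leq K/2$. So $E\geq c\min\{f,K\}$ on $[t-1,t]$, and hence $M(t),Y(t)\geq c\min\{f,K\}$. This proves \eqref{comp}.

By \eqref{Vdot}, $\dot V_r\leq rV_r$. Since $cF\leq V_r\leq CW$, the first inequality in \eqref{Wdot} follows. The second one comes from $\kappa Y\leq MY/M_s$.
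\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-period}]
In this proof the constants $C,c,C_3,C_4,C_5$ do not depend on $T$ or $\Lambda$.

(i) Take the same nominal value, $\alpha=0$ and $E_1:=\min\{E^*/2,K/T\}$. Consider a $T$-periodic solution of $\Sigma_\tau$ with $x\not\equiv0$ and $\max E\leq E_1$, extended to $t\in\RR$. By \eqref{ratio}, $M_s>0$ and $M/M_s\leq2e^{\delta_sT}/\theta_c$. We claim that
\begin{equation}\label{claim}
M/M_s\leq C_3e^{\gamma T}.
\end{equation}

Let $V:=V_r$. Letting $t\to\infty$ in \eqref{comp} shows that the ratios between $E$, $M$, $Y$, $F$ and $V$ are bounded by a constant. In particular $(1-\kappa)Y\leq CM_s$. With $\psi:=V/M_s$, relation \eqref{Vdot} gives
\begin{equation}\label{logV}
r-C/\psi-CE/K\leq\dot V/V\leq r.
\end{equation}
Fix $t$. We may assume that $\psi(t)>1$. Set $s_*:=\log\psi(t)/(r+\delta_s)$ and $s:=\min\{s_*,T\}$. Releases can only increase $M_s$, so $\psi(t-s')\geq\psi(t)e^{-(r+\delta_s)s'}$ for $s'\geq0$. Hence $\int_{t-s}^t\psi^{-1}\leq1/(r+\delta_s)$. Also $\int_{t-s}^tE/K\leq1$. Integrating \eqref{logV}, we get
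\[
V(t)\geq ce^{rs}V(t-s).
\]
This growth must be undone during the rest of the period. Since $\dot F\geq-\delta_FF$,
\[
V(t-s)=V(t+T-s)\geq ce^{-\delta_F(T-s)}V(t).
\]
Together these give $(r+\delta_F)s\leq\delta_FT+C_4$. If $rT>C_4$, this forces $s<T$. Then $s=s_*$ and $\psi(t)\leq Ce^{\gamma T}$. If $rT\leq C_4$, the bound $2e^{\delta_sT}/\theta_c$ is at most a constant. This proves \eqref{claim}.

If $\Lambda\geq(1+C_3)e^{\gamma T}$, then $M/M_s\leq\Lambda-1$. The solution is then realized by \eqref{real}, and Lemma \ref{lem-mask} gives (i).

(ii) Set
\[
t_1:=\frac{rT+\log(4C_1)}{r+\delta_F},\qquad k:=\frac{4C_0C_2}{\delta_s-\delta_F}\,e^{(\delta_s-\delta_F)t_1}.
\]
Then $ke^{-\delta_sT}=C_5e^{-\gamma T}$. If $C_*$ is large enough, the hypothesis on $T$ gives
\begin{equation}\label{contr}
t_1\leq T,\qquad(1+k\Lambda)e^{-\delta_sT}\leq1/2.
\end{equation}

We first bound $x$, and may assume that $x(0)\neq0$. Let $W_j:=W(jT)$. If $M(jT)<q(jT)$, Lemma \ref{lem-comp} gives $W_{j+1}\leq2C_0C_1e^{rT}q(jT)$.

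Otherwise $M(jT)\geq W_j/(2C_0)$, so $M_s(jT+t)\geq kW_je^{-\delta_st}/(2C_0)$ for $t\in(0,T]$. By \eqref{Wdot}, the function $w(t):=e^{\delta_Ft}W(jT+t)/W_j$ satisfies
\[
w(0)=1,\qquad\dot w\leq\frac{2C_0C_2}k\,e^{(\delta_s-\delta_F)t}\,w^2.
\]
Integration gives $1-1/w(t_1)\leq1/2$, that is, $w(t_1)\leq2$. Therefore
\[
W_{j+1}\leq2C_1e^{-\delta_Ft_1+r(T-t_1)}W_j=W_j/2.
\]

In both cases $W_{j+1}\leq W_j/2+2C_0C_1e^{rT}q(jT)$. By Lemma \ref{lem-comp} and \eqref{U}, $|x(t)|/|x(0)|$ decays exponentially, uniformly in the solution and the uncertainty. Finally, \eqref{pulse} and \eqref{contr} give $M_s((j+1)T)\leq\frac12(M_s+M)(jT)$. So $M_s$ decays exponentially as well.
\end{proof}

If the period need not be optimal, the uncertainty on $\delta_s$ can be arbitrary too.

\begin{proposition}\label{prop-any}
Assume \eqref{hyp} and \eqref{hyp2}. For every box $\mathcal P$ and every large enough $T$, there is an exponentially stabilizing $T$-periodic controller with one state that uses only $y_1$.
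\end{proposition}

\begin{proof}
Let $k:=4C_0C_2/\delta_F$. At time $jT$, release the pulse $ky_1(jT)/\ul\omega$ and reset $z$ to the same value. Between pulses, take $\dot z=-\delta_Fz/2$ and $u=\ol\delta_sz_+$. Then $M_s\geq z\geq0$ for $t>0$.

If $M(jT)\geq q(jT)>0$, we get $M_s(jT+t)\geq kW_je^{-\delta_Ft/2}/(2C_0)$. By \eqref{Wdot}, the function $w(t):=e^{\delta_Ft/2}W(jT+t)/W_j$ satisfies $\dot w\leq\frac{\delta_F}2w(w-1)$ and $w(0)=1$. So $W_{j+1}\leq e^{-\delta_FT/2}W_j$. The case $M(jT)<q(jT)$ is as before, and $x$ decays exponentially. Moreover
\[
M_s((j+1)T)\leq Ce^{-\delta_FT/2}(M_s+M)(jT),
\]
where $C$ depends on $\mathcal P$ but not on $T$. For large $T$, $M_s$ and $z$ therefore decay exponentially.
\end{proof}

\subsection{Choice of the measured states}

The same arguments identify the measurements that escape the obstruction.

\begin{corollary}\label{cor-traps}
Assume \eqref{hyp} and \eqref{hyp2}, and let $\delta_s$ be known. Replace \eqref{y} by finitely many counts $y_i=\omega_i(c_i\cdot x+\mu_iM_s)$, with $c_i\in\RR_+^5$, $\mu_i\geq0$, and independent uncertain efficiencies $\omega_i\in[1,\Lambda]$. Assume that each count involves at least one of $E,M,Y,F,M_s$. Then an exponentially stabilizing stationary controller exists for every $\Lambda$ if and only if $\mu_i=0$ for some $i$.
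\end{corollary}

\begin{proof}
If $\mu_i=0$, then \eqref{comp} gives $M\leq C(y_i+q)$. For large $k$, the law $u=ky_i$ therefore satisfies the hypotheses of Lemma \ref{lem-enough}(ii), with $B_0=k|x(0)|$. So $x$ decays exponentially, and then so do $u$ and $M_s$.

Suppose that all $\mu_i>0$. Take the nominal values $\omega_i=\Lambda$, with $\alpha=0$ and $E_1=E^*/2$. At an equilibrium of $\Sigma_\tau$ with $x\neq0$ and $E\leq E_1$, equations \eqref{M}--\eqref{U} give $|x|\leq CM$, and Lemma \ref{lem-mean} gives $M\leq2M_s/\theta_c$. This equilibrium is realized by
\[
\omega_i=\Lambda\,\frac{(1-\tau)c_i\cdot x+\mu_iM_s}{c_i\cdot x+\mu_iM_s}\in[\Lambda/C,\Lambda],
\]
where $C$ does not depend on $\Lambda$. For $\Lambda\geq C$, Lemma \ref{lem-mask} excludes stabilization.
\end{proof}

\subsection{Numerical values}

We use the values of \cite{A24}: $\beta_E=10$, $\nu_E=0.05$, $\delta_E=0.03$, $\delta_F=\delta_Y=0.04$, $\delta_M=0.1$, $\delta_s=0.12$, $\eta_1=1$ and $\eta_2=0.7$, all per day, and $\nu=0.49$. They give $\theta_c\approx102.06$, $r\approx0.359$ and $\gamma\approx0.048$.

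Stationary feedback thus tolerates an uncertainty $\Lambda-1$ of $0.98\%$, and weekly feedback at most $2.3\%$. Table \ref{tab} evaluates our formulas for larger uncertainties. If the males are unmarked and the trap efficiency is only known within a factor $2$, stabilization requires a period of more than $38$ days.

\begin{table}[h]
\centering
\caption{Residual, as a percentage of the natural level $E^*$.}\label{tab}
\begin{tabular}{lccccc}
\hline
Uncertainty $\Lambda-1$ & $1\%$ & $2\%$ & $5\%$ & $10\%$ & $100\%$\\
\hline
Stationary controllers (exact infimum) & 2.0 & 51.0 & 80.4 & 90.2 & 99.0\\
Weekly controllers (lower bound) & 0 & 0 & 54.6 & 77.3 & 97.7\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Sterile males hide the population that they suppress. Under \eqref{hyp}, an admissible stationary controller based on male counts can guarantee no more than the effect of $1/(\Lambda-1)$ sterile males per wild male. A law with at most one state comes arbitrarily close to this bound, so larger observers cannot improve it. Under the further assumption \eqref{hyp2} there are two remedies. One is to count a reproductive stage with a trap that catches no released insects (Corollary \ref{cor-traps}). The other is to organize the releases in long cycles (Theorem \ref{thm-period} and Proposition \ref{prop-any}).

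We have not determined the exact tolerance of $T$-periodic controllers at a given intermediate period, nor the optimal period when $\delta_s$ is also uncertain. The performance of controllers with discrete modes, which Remark \ref{rem-scope} leaves aside, also remains to be studied.

\end{document}
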